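\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcounter{thm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Talagrand and Sudakov Inequalities for Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Talagrand's concentration inequality and Sudakov's minoration to arbitrary families of interdependent martingales with bounded increments. Every bound on the expected supremum that holds under adaptive sampling implies an exponential bound, in which each martingale pays only for its own predictable variance. This inequality contains Freedman's inequality, the PAC-Bayes-Bernstein inequality, and Talagrand's inequality with optimal leading constants.

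We also prove a converse to PAC-Bayesian analysis. Every such expectation bound gives rise to a prior, and every prior can be rounded online to a finite list of martingales, with no dependence on the horizon. This yields Sudakov's minoration. It also shows that fractional and ordinary sequential covering numbers are equivalent up to a power and a constant change of scale, which answers a question of Block, Dagan, and Rakhlin. It further shows that sequential entropy determines the minimax risk of well-specified online regression up to universal constants.
\end{abstract}

\begin{IEEEkeywords}
Martingales, Talagrand's inequality, Sudakov minoration, PAC-Bayesian bounds, sequential covering numbers.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{artingales} take the place of sums of independent variables whenever data are collected adaptively. A single martingale is controlled by the inequalities of Hoeffding-Azuma and Freedman \cite{Hoe63,Azu67,Fre75}. Learning problems, however, involve one martingale $M_n(h)$ for every hypothesis $h$ in a possibly uncountable set $\cH$. Seldin et al.\ \cite{SLC12} controlled weighted averages of such families by PAC-Bayesian inequalities, whose complexity term is the KL-divergence from a prior. Two questions remain. What is the right inequality for the supremum of a family when no prior is given? And does a family with a small supremum always have a good prior, or even a small net?

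For independent observations the answers are classical. Talagrand's inequality \cite{Tal96,Bou02} says that the supremum exceeds its expectation by little more than a single member of the family would. Sudakov's minoration \cite{Sud71,LT91} says that a small expected supremum forces a small net. We prove both statements for martingales.

Let $V_n(h)$ be the predictable variance of $M_n(h)$, and let each increment range over an interval of length $b$. Let $R$ be the largest expected supremum that an adaptive sampling strategy can produce. Our first result implies that with probability at least $1-\delta$, every $h$ with $V_n(h)\le\sigma^2$ satisfies
\[
M_n(h)\le R+\sqrt{2(\sigma^2+2bR)\ln\tfrac1\delta}+\tfrac b2\ln\tfrac1\delta .
\]
No entropy, smoothness, or mixing condition is needed. More generally, $R$ can be replaced by any expectation bound, including one that depends on $h$ and on the sampling distributions that were used.

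Our second result goes the other way. For $\varepsilon\ge 99\sqrt{bR}$ there are $\exp(O(1+R^2/\varepsilon^2))$ martingales, fixed in advance, such that on every trajectory every member of $\cH$ is within predictable standard deviation $\varepsilon$ of one of them. The difficulty is that the distance between two martingales is revealed over time, so a maximal packing is known only when it is too late to use it. We replace the packing argument by an online rounding theorem for priors. The same theorem answers two questions about sequential covering numbers raised in \cite{RST15,BDR21}.

The proofs build on several earlier ideas. The concentration inequality uses the transportation method of Marton, Dembo, and Samson \cite{Mar96,Dem97,Sam07}. Our coupling differs from the usual maximal one in that it resamples a fixed fraction of the observations on purpose. The prior is obtained by running an online algorithm on simulated data, as in \cite{Zha02,BPS09,ABD21}, and the algorithm comes from the equivalence between martingale inequalities and regret bounds \cite{FRS15,RS17}. The rounding combines a discrete form of stochastic localization \cite{Eld13}, the multiplicative update of \cite{CMS07}, and pessimistic estimators \cite{Rag88}.

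\section{Main Results}

We describe the setting, state the concentration inequalities, and then turn to the converse results. Proofs are deferred to the appendices.

\subsection{Families of Martingales}

Fix a finite rooted tree whose leaves all have depth $n$. A \emph{path} is a sequence $x=(x_1,\dots,x_n)$ of nodes that leads from a child of the root to a leaf. Each node $s$ other than the root carries a distribution $p_s$ with full support on a finite set $\Omega_s$. Finiteness spares us questions of measurability, and no constant below depends on the sizes of these objects.

A \emph{strategy} is a joint law of $(x_1,\omega_1,\dots,x_n,\omega_n)$ under which $x$ is a path and the outcome $\omega_i$, given the preceding entries, has law $p_{x_i}$. Thus the next node may depend on the past outcomes in any way.

A \emph{labeling} assigns an object to every node. A \emph{centered labeling} $h$ assigns to $s$ a function $h_s:\Omega_s\to\mathbb R$ with $\E_{p_s}[h_s]=0$. Under every strategy it defines a martingale, and we write
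\[
M_n(h):=\sum_{i=1}^n h_{x_i}(\omega_i),\qquad
V_n(h):=\sum_{i=1}^n \E_{p_{x_i}}[h_{x_i}^2],\qquad
\Psi_n(h):=\sum_{i=1}^n \ln\E_{p_{x_i}}[e^{h_{x_i}}].
\]
The last two quantities depend only on the path. Throughout, $\cH$ is any nonempty set of centered labelings with $\max h_s-\min h_s\le b$ for all $h\in\cH$ and all $s$, where $b>0$.

A tree with one path describes independent observations. Any family of martingales on a finite filtered space is obtained by letting $x_i$ be the history before round $i$. In an adaptive experiment, $x_i$ lists the first $i$ sampling distributions.

Let $B(h,x)\in\mathbb R\cup\{+\infty\}$ be finite for at least one $h$ on each path. We call $B$ \emph{valid} if
\begin{equation}
\E\Big[\sup_{h\in\cH}\big(M_n(h)-B(h,x)\big)\Big]\le0
\label{eq:valid}
\end{equation}
under every strategy. Strategies that follow a fixed path show that a valid $B$ is nonnegative. We denote the smallest valid constant by $R(\cH)$. For example, suppose that $x_i$ lists points $z_1,\dots,z_i$, the outcomes are uniform signs, and the increments are $\omega_if(z_i)$ for $f\in\cF$. Then $R(\cH)$ is the unnormalized sequential Rademacher complexity of $\cF$ \cite{RST15}.

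\subsection{Concentration Inequalities}

\begin{theorem}
\label{thm:main}
The function $B$ is valid if and only if, under every strategy and for every $\lambda>0$,
\begin{equation}
\E\Big[\exp\sup_{h\in\cH}\Big(\lambda M_n(h)-\Psi_n(\lambda h)-\lambda e^{\lambda b}B(h,x)\Big)\Big]\le1.
\label{eq:main}
\end{equation}
Moreover, fix a strategy $P$, $\lambda>0$, and $\delta\in(0,1)$. Assume \eqref{eq:valid} only for the strategies that give each path at most $1/\delta$ times its probability under $P$. Then with $P$-probability at least $1-\delta$, for all $h\in\cH$:
\begin{equation}
M_n(h)\le e^{\lambda b}B(h,x)+\frac{\Psi_n(\lambda h)+\ln\frac1\delta}{\lambda}.
\label{eq:tail}
\end{equation}
\end{theorem}

For a single martingale $B=0$ is valid, and \eqref{eq:tail} is the usual Chernoff bound. The theorem says that this bound holds for the whole family at once, at an additive price of $e^{\lambda b}B$.

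\begin{corollary}[Talagrand's Inequality for Martingales]
\label{cor:tal}
For $\sigma>0$ let $S:=\max\{0,\sup\{M_n(h):h\in\cH,\ V_n(h)\le\sigma^2\}\}$. Assume that $\E[S]\le R$ under every strategy. Then under every strategy $P$ and for every $\delta\in(0,1)$, with probability at least $1-\delta$:
\begin{equation}
S\le R+\sqrt{2(\sigma^2+2bR)\ln\tfrac1\delta}+\tfrac b2\ln\tfrac1\delta .
\label{eq:tal}
\end{equation}
It is enough to assume $\E[S]\le R$ for the strategies in the second part of Theorem \ref{thm:main}. Inequality \eqref{eq:tal} also holds with $R=R(\cH)$.
\end{corollary}

Since \eqref{eq:main} bounds an exponential moment, it can be combined with a prior. We write $\langle\phi,\rho\rangle$ for the mean of $\phi$ under $\rho$.

\begin{corollary}[PAC-Bayes-Talagrand Inequality]
\label{cor:pb}
Let $\cH_\theta$ be families with valid bounds $B_\theta$, indexed by a probability space $(\Theta,\pi)$, such that the supremum in \eqref{eq:main} is measurable in $\theta$. Fix a strategy, $\lambda>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, for all distributions $\rho$ over $\Theta$ and all choices $h_\theta\in\cH_\theta$ for which the averages exist:
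\[
\langle M_n(h_\theta),\rho\rangle\le e^{\lambda b}\langle B_\theta(h_\theta,x),\rho\rangle
+\frac{\langle\Psi_n(\lambda h_\theta),\rho\rangle+\KL(\rho\|\pi)+\ln\frac1\delta}{\lambda}.
\]
\end{corollary}

Any maximal inequality for martingales supplies a valid bound. For the centered versions of a function class, twice the sequential Rademacher complexity is always valid \cite{RST15}. Much less may suffice when the sampling distributions are constrained. The next lemma, in the spirit of \cite{KMP06,HRS21}, reduces this case to independent sampling.

\begin{lemma}
\label{lem:poisson}
Let all nodes share one set $\Omega$, and let $\cH$ consist of the labelings $f-\E_{p_s}[f]$ for $f\in\cF\subseteq[0,b]^\Omega$. Assume that $\sum_ip_{x_i}\le\nu$ on every path, for a finite measure $\nu$. If $\Pi$ is a Poisson process with intensity $\nu$, then
\[
R(\cH)\le\frac e{e-1}\,\E\Big[\sup_{f\in\cF}\int f\,d(\Pi-\nu)\Big].
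\]
\end{lemma}

\subsection{Converse Inequalities}

For a centered labeling $u$, define the truncated variance
\[
T_n(u):=\sum_{i=1}^n\E_{p_{x_i}}\big[\min\{u_{x_i}^2,|u_{x_i}|\}\big].
\]
If $|u|\le1/\lambda$, then $T_n(\lambda u)=\lambda^2V_n(u)$. Our first converse extracts a prior from a valid bound, however that bound was proved.

\begin{theorem}
\label{thm:prior}
Let $B$ be valid. There is a finitely supported prior $\pi$ over centered labelings $v$ with $|v|\le b$ that has the following property. For every $h\in\cH$, every path $x$, and every $\lambda>0$ there is a distribution $\rho$ with
\[
\KL(\rho\|\pi)\le\tfrac12\lambda B(h,x)
\qquad\text{and}\qquad
\E_{v\sim\rho}\big[T_n(\lambda(h-v))\big]\le2\lambda B(h,x).
\]
\end{theorem}

The next theorem turns a prior into a list. It concerns labelings that assign to each node $s$ a point of a Hilbert space $U_s$. The distance along a path is
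\[
d_x(u,v):=\Big(\sum_{i=1}^n\|u_{x_i}-v_{x_i}\|^2\Big)^{1/2}.
\]

\begin{theorem}[Online Rounding]
\label{thm:round}
Let $\pi$ be a finitely supported distribution over labelings, and let $r>0$, $N\ge2$, and $\eta\in(0,1]$. There is a set $W$ of at most $\lceil8N^{1+2\eta}\ln N\rceil$ labelings such that, for every labeling $u$ and every path $x$:
\[
\pi\{v:d_x(u,v)\le r\}\ge\frac1N
\quad\Longrightarrow\quad
\min_{w\in W}d_x(u,w)\le\frac{35r}\eta .
\]
At each node, each $w\in W$ agrees with some labeling in the support of $\pi$. For $\eta=1$ we have $|W|\le N^6$.
\end{theorem}

Neither the size nor the radius depends on the horizon, on the tree, or on the dimensions of the spaces $U_s$. Together, the two theorems give the minoration.

\begin{theorem}[Sudakov's Minoration for Martingales]
\label{thm:sud}
Let $B$ be valid and let $\beta>0$.

(a) If $r^2\ge8b\beta$, there is a set $W$ of centered labelings with $\ln|W|\le9+24\beta^2/r^2$, such that $B(h,x)\le\beta$ implies $\min_{w\in W}V_n(h-w)\le(35r)^2$ on the path $x$.

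(b) For every $\lambda>0$ there is a set $W$ of centered labelings with $\ln|W|\le9+6\lambda\beta$, such that $B(h,x)\le\beta$ implies $\min_{w\in W}T_n(\lambda(h-w))\le C\lambda\beta$ on the path $x$. Here $C$ is a universal constant.
\end{theorem}

Let $\cN(\varepsilon)$ be the smallest size of a set $W$ of labelings with $\min_{w\in W}d_x(h,w)\le\varepsilon$ for all $h\in\cH$ and all $x$. For centered labelings we use the norms of $L^2(p_s)$, so that $d_x(h,w)^2=V_n(h-w)$. If $R(\cH)>0$, part (a) gives
\begin{equation}
\ln\cN(\varepsilon)\le9+\Big(\frac{172\,R(\cH)}\varepsilon\Big)^2
\qquad\text{for all }\varepsilon\ge99\sqrt{bR(\cH)}.
\label{eq:sud}
\end{equation}

\subsection{Consequences for Sequential Covering Numbers}

Let $\cF\subseteq[0,1]^{\mathcal Z}$, and let $\mathbf z$ be a binary tree with $n$ levels whose nodes are labeled by points of $\mathcal Z$. Each $f\in\cF$ gives a real labeling $f\circ\mathbf z$. The \emph{sequential covering number} $N(\cF,\varepsilon,\mathbf z)$ of \cite{RST15} is $\cN(\varepsilon\sqrt n)$ for this set of labelings. A \emph{fractional cover} at scale $\varepsilon$ of size $\gamma$ is a distribution $\pi$ over real labelings with $\pi\{v:d_x(f\circ\mathbf z,v)\le\varepsilon\sqrt n\}\ge1/\gamma$ for all $f$ and $x$ \cite{ABD21,BDR21}. The uniform distribution on a cover is a fractional cover of the same size. We obtain the reverse direction. Below, $\mathrm{fat}_\varepsilon$ is the sequential fat-shattering dimension of \cite{RST15}.

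\begin{corollary}
\label{cor:cover}
If there is a fractional cover at scale $\varepsilon$ of size $\gamma\ge2$, then for all $\eta\in(0,1]$:
\[
N(\cF,70\varepsilon/\eta,\mathbf z)\le\lceil8\gamma^{1+2\eta}\ln\gamma\rceil .
\]
Consequently, there are universal constants $c,C>0$ such that for all $\varepsilon\in(0,1)$, all $n$, and all $\mathbf z$:
\begin{equation}
N(\cF,\varepsilon,\mathbf z)\le(C/\varepsilon)^{18\max\{1,\,\mathrm{fat}_{c\varepsilon}(\cF)\}}.
\label{eq:fat}
\end{equation}
\end{corollary}

Finally, consider online regression with a set $\mathcal G$ of labelings with values in $[-\frac12,\frac12]$. In round $i$ an adversary who sees the past chooses the node $x_i$, and a forecaster predicts $\hat y_i$. Then a label $y_i\in\{-1,1\}$ is drawn with conditional mean $g_{x_i}$, where $g\in\mathcal G$ is unknown. Let $\mathcal E(\mathcal G)$ be the infimum over forecasters of the supremum over $g$ and adversaries of $\E\sum_i(\hat y_i-g_{x_i})^2$.

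\begin{corollary}
\label{cor:reg}
Let $\kappa:=\inf_{r>0}\{r^2+\ln\cN(r)\}$, where $\cN$ is the covering number of $\mathcal G$. Then
\[
\mathcal E(\mathcal G)\le7\kappa\qquad\text{and}\qquad\kappa\le2466\,\mathcal E(\mathcal G)+9 .
\]
The second inequality remains true if the adversary must fix the path in advance.
\end{corollary}

\section{Comparison with Known Inequalities}

We recall the classical inequalities, and then compare our results with them and with earlier work on families of martingales.

\subsection{Background}

If $Z\le b$ has mean zero and $\lambda>0$, then
\begin{equation}
\ln\E[e^{\lambda Z}]\le\frac{e^{\lambda b}-1-\lambda b}{b^2}\,\E[Z^2].
\label{eq:bennett}
\end{equation}
This is the step behind Freedman's inequality \cite{Fre75}. For independent observations, Bousquet's form of Talagrand's inequality \cite{Bou02} is \eqref{eq:tal} with $R=\E[S]$ and with $b/3$ in place of $b/2$. It only needs $b$ to bound the increments from above.

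The PAC-Bayes-Bernstein inequality \cite[Theorem 7]{SLC12} applies to increments bounded by $1/\lambda$ in absolute value. Its one-sided form states that with probability at least $1-\delta$, for all $\rho$:
\begin{equation}
\langle M_n,\rho\rangle\le(e-2)\lambda\langle V_n,\rho\rangle+\frac{\KL(\rho\|\pi)+\ln\frac1\delta}\lambda .
\label{eq:pbb}
\end{equation}

We use one result on sequential complexities, and only to derive \eqref{eq:fat}.

\begin{lemma}[{\cite[Theorem 13]{BDR21}}]
\label{lem:bdr}
There are universal constants $c,C>0$ such that every $\cF\subseteq[0,1]^{\mathcal Z}$ has, on every tree and at every scale $\varepsilon\in(0,1)$, a fractional cover of size at most $(C/\varepsilon)^{3\,\mathrm{fat}_{c\varepsilon}(\cF)}$.
\end{lemma}

\subsection{Comparison}

\subsubsection*{Concentration}
For a single martingale, \eqref{eq:tail} and \eqref{eq:bennett} give Freedman's inequality. For a tree with one path, Corollary \ref{cor:tal} is Talagrand's inequality, with the optimal leading terms $\E[S]$ and $\sqrt{2\sigma^2\ln(1/\delta)}$. If every $\cH_\theta$ is a singleton and $B_\theta=0$, Corollary \ref{cor:pb} gives \eqref{eq:pbb}.

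Earlier tail bounds for general families of martingales lose either in the variance or in the complexity term. In \cite[Corollary 11]{BDR21} the deviation term is of order $b\sqrt{n\ln(1/\delta)}$. In \cite{RB06,RS17} the supremum over $h$ is taken inside the sum that defines the variance. Already for the indicators of $k$ equally likely outcomes, this replaces $\sigma^2\approx n/k$ by a quantity of order $n$. Bracketing bounds such as \cite{vdG95} use the right variance, but put an entropy integral in place of the expected supremum. The inequalities of \cite{Sam00,Ada08} require mixing or regeneration.

Some reference to other strategies is unavoidable. Suppose that a first outcome of probability $2\delta$ is followed by $m$ uniform draws from $m^2$ letters, and that otherwise all increments vanish. Let $\cH$ consist of the centered indicators of sets of at most $m$ letters. Then $b=1$, we can take $\sigma=1$, and $\E[S]\le2\delta m$. Yet $S\ge m-1$ with probability $2\delta$. For $\delta<1/2$ and large $m$, inequality \eqref{eq:tal} therefore fails if $R$ is the mean under the given strategy alone.

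\subsubsection*{Minoration and Covering}
For independent signs, \eqref{eq:sud} and Theorem \ref{thm:sud}(b) correspond to Talagrand's minorations for Bernoulli processes \cite{LT91}. A lower limit on $\varepsilon$ is needed there as well. Recent Bayesian proofs of lower bounds on suprema \cite{Zad26,PZ26,LZ26} also proceed through estimation in noise, but they concern processes with a fixed metric.

On a tree with one path, a maximal packing turns a fractional cover into an ordinary one at twice the scale. Block, Dagan, and Rakhlin \cite[after Lemma 8]{BDR21} asked whether such a result holds for trees. Corollary \ref{cor:cover} shows that it does, with a larger constant in the scale and with the size raised to a power arbitrarily close to one. Sampling the list from $\pi$ would not achieve this, because the union bound over paths brings in $n$.

Rakhlin, Sridharan, and Tewari \cite{RST15} proved $N(\cF,\varepsilon,\mathbf z)\le(2en/\varepsilon)^{\mathrm{fat}_\varepsilon(\cF)}$ and asked for a bound without $n$. Lemma \ref{lem:bdr} gives one for fractional covers, and \eqref{eq:fat} gives one for the original covering numbers. A dynamic version of Haussler's lemma is the subject of the recent preprint \cite{ST26}. We do not use it, and we claim no priority for binary classes.

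For a fixed function class with sign outcomes, a minoration for fractional covers can also be deduced from the fat-shattering estimates in \cite{RST15,BDR21}. That route relies on the freedom to repeat points. Theorem \ref{thm:sud} gives ordinary covers, and it allows arbitrary outcome distributions, constraints on the path, and bounds that depend on $h$ and $x$.

Corollary \ref{cor:reg} is a sequential counterpart of the entropy characterization of Yang and Barron \cite{YB99}. The matching rates for online regression in \cite{RS14} concern regret against arbitrary labels, assume a prescribed growth of the entropy, and hold up to logarithmic factors.

\section{Discussion}

We showed that a bound on the expected supremum of a family of martingales determines much more than an expectation. It gives exponential tails with the variance of the individual martingale, a prior that is close to every member of the family, and finite nets at all scales. To obtain a variance-sensitive confidence bound for adaptively collected data, it is therefore enough to prove a bound in expectation, by any method.

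The results have two limits. The converse inequalities treat one scale at a time, and we do not claim a majorizing measure theorem for martingales. We also have not determined the best trade-off between size and radius in Theorem \ref{thm:round}.

\appendices

\section{Proofs of the Concentration Inequalities}

Fix $\lambda>0$, put $a:=e^{\lambda b}>1$, and let
\[
F(x,\omega):=\sup_{h\in\cH}\big(\lambda M_n(h)-\Psi_n(\lambda h)-\lambda aB(h,x)\big).
\]

\begin{lemma}[Coupling]
\label{lem:couple}
Let $P$ be a strategy and let $Q\ll P$ be any law of $(x,\omega)$. There is a strategy $P'$ under which the path has the same law as under $Q$, such that
\[
\E_Q[F]\le\KL(Q\|P)+\lambda a\,\E_{P'}\Big[\sup_{h\in\cH}\big(M_n(h)-B(h,x)\big)\Big].
\]
\end{lemma}

\begin{IEEEproof}
Draw $(x,\omega)$ from $Q$ and write $p_i:=p_{x_i}$. Let $q_i$ be the density, with respect to $p_i$, of the $Q$-law of $\omega_i$ given the preceding entries. Define
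\[
\bar q_i:=\min\{q_i,a\},\qquad
e_i:=\E_{p_i}[(q_i-a)_+]=1-\E_{p_i}[\bar q_i],\qquad
\alpha_i:=1-\frac{\bar q_i(\omega_i)}{q_i(\omega_i)} .
\]
Then $\alpha_i\in[0,1]$, and its mean given the entries preceding $\omega_i$ is $e_i$. Let $\nu_i$ be the distribution with density $(a-\bar q_i)/(a-1+e_i)$ with respect to $p_i$.

Given $(x,\omega)$, draw $\omega_1',\dots,\omega_n'$ independently as follows. With probability $(1-\alpha_i)/a$ set $\omega_i'=\omega_i$, and otherwise draw $\omega_i'$ from $\nu_i$. This rule uses nothing that comes after $\omega_i$. Hence, given $x_1,\dots,x_i$ and $(\omega_j,\omega_j')_{j<i}$, the density of $\omega_i'$ with respect to $p_i$ is
\[
\frac{\bar q_i}a+\Big(1-\frac{1-e_i}a\Big)\frac{a-\bar q_i}{a-1+e_i}=1 .
\]
Thus the law $P'$ of $(x,\omega')$ is a strategy.

Fix $h\in\cH$ and $i$, and write $Z:=h_{x_i}$ and $\psi:=\ln\E_{p_i}[e^{\lambda Z}]\ge0$. Since $Z$ is centered, $\E_{\nu_i}[Z]=-\E_{p_i}[\bar q_iZ]/(a-1+e_i)$. Therefore
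\begin{align}
Z(\omega_i)-a\,\E[Z(\omega_i')\,|\,x,\omega]
&=\alpha_iZ(\omega_i)-(a-1+\alpha_i)\E_{\nu_i}[Z]\notag\\
&=\alpha_i\big(Z(\omega_i)-\E_{\nu_i}[Z]\big)+\frac{a-1}{a-1+e_i}\,\E_{p_i}[\bar q_iZ]\notag\\
&\le\alpha_ib+\big(\E_{p_i}[\bar q_iZ]\big)_+ .
\label{eq:step}
\end{align}
Let $\varphi(q):=q\ln q-q+1\ge0$. Young's inequality $qy\le\varphi(q)+e^y-1$, applied with $y=\lambda Z-\psi$, gives
\begin{equation}
\lambda\E_{p_i}[\bar q_iZ]\le\E_{p_i}[\varphi(\bar q_i)]+\psi\,\E_{p_i}[\bar q_i]\le\E_{p_i}[\varphi(\bar q_i)]+\psi .
\label{eq:young}
\end{equation}
The right hand side is nonnegative, so it also bounds the positive part of the left hand side.

Let $M_n'(h):=\sum_ih_{x_i}(\omega_i')$. We multiply \eqref{eq:step} by $\lambda$, insert \eqref{eq:young}, sum over $i$, and take the supremum over $h$:
\begin{equation}
F\le\lambda a\,\E\Big[\sup_{h\in\cH}\big(M_n'(h)-B(h,x)\big)\,\Big|\,x,\omega\Big]
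+\sum_{i=1}^n\big(\alpha_i\ln a+\E_{p_i}[\varphi(\bar q_i)]\big).
\label{eq:sum}
\end{equation}
Since $\varphi$ is convex and $\varphi'(a)=\ln a$, we have $\varphi(\bar q_i)+(q_i-a)_+\ln a\le\varphi(q_i)$. So the $i$-th term of the last sum has conditional mean at most $\E_{p_i}[\varphi(q_i)]=\KL(q_ip_i\|p_i)$. By the chain rule, the expectations of these divergences add up to at most $\KL(Q\|P)$. Taking expectations in \eqref{eq:sum} finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $B$ be valid, and let $Q$ have density $e^F/\E_P[e^F]$ with respect to $P$. Then $\ln\E_P[e^F]=\E_Q[F]-\KL(Q\|P)$, which is at most zero by Lemma \ref{lem:couple}. This is \eqref{eq:main}.

Conversely, \eqref{eq:main} and Jensen's inequality give $\E[F]\le0$. We have $|M_n(h)|\le nb$, and $\Psi_n(\lambda h)\le n\lambda^2b^2/8$ by Hoeffding's lemma \cite{Hoe63}. Hence
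\[
a\,\E\Big[\sup_{h\in\cH}\big(M_n(h)-B(h,x)\big)\Big]\le n\lambda b^2/8+(a-1)nb,
\]
and letting $\lambda\to0$ gives \eqref{eq:valid}.

For the second part, suppose that the event $A:=\{F>\ln\frac1\delta\}$ has $P(A)>\delta$, and take $Q:=P(\cdot\,|A)$. Then $Q\le P/\delta$, so \eqref{eq:valid} holds under the strategy $P'$ of Lemma \ref{lem:couple}. We obtain $\ln\frac1\delta<\E_Q[F]\le\KL(Q\|P)<\ln\frac1\delta$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:tal}]
Add the zero labeling to $\cH$. Let $B(h,x):=R$ if $V_n(h)\le\sigma^2$, and $B(h,x):=+\infty$ otherwise. Then \eqref{eq:valid} states that $\E[S]\le R$. For $0<u<2$, comparison of power series gives
\[
e^u-1\le\frac u{1-u/2},\qquad e^u-1-u\le\frac{u^2}{2(1-u/2)} .
\]
Put $v:=\sigma^2+2bR$ and $t:=\ln\frac1\delta$. By \eqref{eq:tail} and \eqref{eq:bennett}, for any fixed $\lambda<2/b$, with probability at least $1-\delta$:
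\[
S\le R+\frac{\lambda v}{2(1-\lambda b/2)}+\frac t\lambda .
\]
The choice $1/\lambda=b/2+\sqrt{v/(2t)}$ gives \eqref{eq:tal}. For the last claim, apply the same computation to the original family with the constant bound $B=R(\cH)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:pb}]
Let $F_\theta$ be the function $F$ of $(\cH_\theta,B_\theta)$. By \eqref{eq:main} and Markov's inequality, $\langle e^{F_\theta},\pi\rangle\le1/\delta$ with probability at least $1-\delta$. On this event the change of measure inequality \cite{DV75} gives $\langle F_\theta,\rho\rangle\le\KL(\rho\|\pi)+\ln\frac1\delta$ for all $\rho$, which implies the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:poisson}]
Fix a strategy, write $p_i:=p_{x_i}$, and draw independent Poisson variables $k_1,\dots,k_n$ of mean one. Let $\Pi_i$ be empty if $k_i=0$. Otherwise let it consist of $\omega_i$ and $k_i-1$ fresh draws from $p_i$. Given the past, $\Pi_i$ is a Poisson process with intensity $p_i$. At the end, draw a Poisson process $\Pi_{n+1}$ with intensity $p_{n+1}:=\nu-\sum_{i\le n}p_i$.

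For every $g\ge0$, the sequence $\exp\sum_{j\le i}\big(\int(1-e^{-g})\,dp_j-\int g\,d\Pi_j\big)$ is a martingale of mean one. Hence $\Pi:=\sum_{i\le n+1}\Pi_i$ has the Laplace functional of a Poisson process with intensity $\nu$. Since $\E[(k_i-1)_+]=1/e$,
\[
\E\Big[\int f\,d(\Pi-\nu)\,\Big|\,x,\omega\Big]=\Big(1-\frac1e\Big)\sum_{i=1}^n\big(f(\omega_i)-\E_{p_i}[f]\big).
\]
Jensen's inequality completes the proof.
\end{IEEEproof}

\section{Proofs of the Converse Inequalities}

\begin{IEEEproof}[Proof of Theorem \ref{thm:prior}]
We first convert validity into a statement about individual sequences. Write $\omega_1^i:=(\omega_1,\dots,\omega_i)$, and recall that a node determines its ancestors. Let $J_n(x_n,\omega_1^n):=\sup_h(M_n(h)-B(h,x))$, which is finite. With $x_0$ denoting the root, define backwards
\[
\bar J_i(x_i,\omega_1^{i-1}):=\E_{\omega_i\sim p_{x_i}}[J_i(x_i,\omega_1^i)],\qquad
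J_{i-1}(x_{i-1},\omega_1^{i-1}):=\max_{x_i}\bar J_i(x_i,\omega_1^{i-1}),
\]
where the maximum is over the children of $x_{i-1}$. The number $J_0$ is the expectation of $J_n$ under the strategy that picks maximizing children, so $J_0\le0$.

Let $g[x_i,\omega_1^{i-1}]$ be the centered function $\omega_i\mapsto J_i-\bar J_i$. Since $\bar J_i\le J_{i-1}$, telescoping gives, for all $h$, $x$, and $\omega$:
\begin{equation}
\sum_{i=1}^n\big(h_{x_i}-g[x_i,\omega_1^{i-1}]\big)(\omega_i)\le B(h,x).
\label{eq:regret}
\end{equation}
Changing one outcome changes $J_n$ by at most $b$, and averages and maxima preserve this property. Hence $|g|\le b$.

To define the prior, draw $\zeta_s\sim p_s$ independently at all nodes. For a node $x_i$ with ancestors $x_1,\dots,x_{i-1}$, set $v_{x_i}:=g[x_i,\zeta_{x_1},\dots,\zeta_{x_{i-1}}]$. Let $\pi$ be the law of $v$.

Now fix $h$, $x$, and $\lambda$. We change the law of $\zeta$ along $x$ only, one node at a time. Given the earlier values, the function $u_i:=\lambda(h_{x_i}-v_{x_i})$ is determined. Let $c_i:=\frac12\max\{-1,\min\{u_i,1\}\}$, and draw $\zeta_{x_i}$ with density $1+c_i-\E_{p_{x_i}}[c_i]\ge0$ with respect to $p_{x_i}$. Let $\rho$ be the resulting law of $v$.

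Since $u_i$ is centered, the conditional mean of $u_i(\zeta_{x_i})$ is
\[
\E_{p_{x_i}}[u_ic_i]=\tfrac12\E_{p_{x_i}}\big[\min\{u_i^2,|u_i|\}\big].
\]
Taking expectations in \eqref{eq:regret} with $\omega_i=\zeta_{x_i}$ gives $\E_\rho[T_n(\lambda(h-v))]\le2\lambda B(h,x)$.

The KL-divergence in step $i$ is at most the $\chi^2$-divergence, which is the variance of $c_i$. This variance is at most $\frac14\E_{p_{x_i}}[\min\{u_i^2,|u_i|\}]$. The chain rule and the data processing inequality give $\KL(\rho\|\pi)\le\frac14\E_\rho[T_n(\lambda(h-v))]\le\frac12\lambda B(h,x)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:round}]
Let $\Theta$ be the support of $\pi$, and put $\alpha:=1/\eta$ and $\Lambda:=4N^{1+2\eta}$. By rescaling all norms we may assume that $8r^2=\eta^2\ln N$.

\emph{Step 1: reduction to small scalar steps.}
There is $\tau\in(0,1)$ such that, for $|a|,|c|\le\tau$ and a uniform sign $y$:
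\begin{equation}
\E\big[\sqrt{1+ya}\big]\le e^{-a^2/8},\qquad
\E\big[(1+ya)^{1+\alpha}(1+yc)^{-\alpha}\big]\le e^{\alpha(1+\alpha)(a-c)^2}.
\label{eq:two}
\end{equation}
The first inequality follows from the binomial series. In the second, view the left hand side as a function of $a$. It has value one and derivative zero at $a=c$, and its second derivative is at most $2\alpha(1+\alpha)$ when $\tau$ is small enough.

At a node $s$, the labels $v_s$ for $v\in\Theta$ span a finite-dimensional space. Write them in orthonormal coordinates, and replace each coordinate by $k$ copies of it divided by $\sqrt k$. This is a linear isometry $I_s$. For large $k$, all the new coordinates are at most $\tau/2$ in absolute value.

By concatenation along a path, each $v\in\Theta$ becomes a real sequence $v(1),v(2),\dots$. Let $D_j(v,v'):=\sum_{l\le j}(v(l)-v'(l))^2$. Call $v$ \emph{heavy at time $j$} if
\[
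\pi\{v':D_j(v,v')\le4r^2\}\ge1/N .
\]
Every $v$ is heavy at time $0$, and if $v$ is heavy at time $j$, then it is heavy at all earlier times.

\emph{Step 2: one candidate.}
Given signs $y_1,y_2,\dots$, set $L_0:=1$ and
\[
m(j):=\sum_{v\in\Theta}\pi(v)L_{j-1}(v)v(j),\qquad
L_j(v):=L_{j-1}(v)\big(1+y_j(v(j)-m(j))\big).
\]
By induction, $L_j>0$, $\langle L_j,\pi\rangle=1$, and $|v(j)-m(j)|\le\tau$. Define
\begin{align*}
E_j(v)&:=\sum_{l\le j}(v(l)-m(l))^2,\\
K_j(v)&:=\sqrt{L_j(v)}\;e^{E_j(v)/8},\\
G_j(v)&:=\sum_{v'\in\Theta}\pi(v')\,L_j(v)^{1+\alpha}L_j(v')^{-\alpha}\,e^{-\alpha(1+\alpha)D_j(v,v')},\\
A_j(v)&:=\big(L_j(v)-\tfrac14K_j(v)-\tfrac14G_j(v)\big)_+ .
\end{align*}
Then $A_0=\frac12$. Fix the earlier signs and let $y_j$ be uniform. The mean of $L_j(v)$ is $L_{j-1}(v)$. By \eqref{eq:two}, the means of $K_j(v)$ and $G_j(v)$ are at most $K_{j-1}(v)$ and $G_{j-1}(v)$. Convexity of the positive part gives
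\begin{equation}
\E_{y_j}[A_j(v)]\ge A_{j-1}(v).
\label{eq:sub}
\end{equation}

We claim that if $v$ is heavy at time $j$ and $A_j(v)>0$, then
\begin{equation}
A_j(v)\le L_j(v)\le\Lambda\qquad\text{and}\qquad E_j(v)\le(17r/\eta)^2.
\label{eq:claim}
\end{equation}
To see this, let $\Gamma:=\{v':D_j(v,v')\le4r^2\}$. Jensen's inequality and $\langle L_j,\pi\rangle=1$ give
\[
\sum_{v'\in\Gamma}\pi(v')L_j(v')^{-\alpha}\ge\pi(\Gamma)^{1+\alpha}\ge N^{-1-\alpha}.
\]
Since $G_j(v)<4L_j(v)$, it follows that $L_j(v)^\alpha<4N^{1+\alpha}e^{4\alpha(1+\alpha)r^2}$. We have $4(1+\alpha)r^2\le8r^2/\eta=\eta\ln N$, and so $L_j(v)\le4^\eta N^{1+2\eta}\le\Lambda$. Next, $K_j(v)<4L_j(v)$ gives
\[
E_j(v)<8\ln4+4\ln\Lambda\le12\ln4+12\ln N\le36\ln N=288r^2/\eta^2 .
\]
This proves \eqref{eq:claim}.

\emph{Step 3: choosing the signs.}
Run $\ell:=\lceil2\Lambda\ln N\rceil$ copies of Step 2, each with its own signs, and mark them by superscripts. Let $j_v$ be the last time up to $j$ at which $v$ is heavy, and set
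\[
\Phi_j:=\sum_{v\in\Theta}\pi(v)\prod_{k=1}^{\ell}\Big(1-\frac{A^k_{j_v}(v)}\Lambda\Big).
\]
By \eqref{eq:claim}, all factors lie in $[0,1]$. Also, $\Phi_0=(1-\frac1{2\Lambda})^\ell<1/N$.

Whether $v$ is heavy at time $j$ does not depend on the signs. If it is not heavy, its term does not change at time $j$. If it is heavy and $y_j^1,\dots,y_j^\ell$ are independent and uniform, then the $\ell$ factors are independent. By \eqref{eq:sub}, the mean of each factor is at most its previous value. Hence some choice of $(y_j^1,\dots,y_j^\ell)$ gives $\Phi_j\le\Phi_{j-1}$, and we take the lexicographically first one. This choice uses only the first $j$ terms of the sequences $v$. Therefore the block of $m^k$ that belongs to a node $s$ is the same for all paths through $s$.

Apply the adjoint $I_s^*$ to this block, and let $w^k_s$ be a point of $\{v_s:v\in\Theta\}$ nearest to the result. Put $W:=\{w^1,\dots,w^\ell\}$. The map $I_s^*$ is a contraction and a left inverse of $I_s$. Passing to a nearest point at most doubles the distance to each $v_s$. Thus, if $j$ is the last time on a path $x$, then
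\begin{equation}
d_x(v,w^k)\le2\sqrt{E^k_j(v)}\qquad\text{for all }v\in\Theta.
\label{eq:back}
\end{equation}

\emph{Step 4: conclusion.}
Suppose that $\Gamma_u:=\{v\in\Theta:d_x(u,v)\le r\}$ has mass at least $1/N$. By the triangle inequality, all its members are heavy at the last time $j$ on $x$. Since $\Phi_j<1/N\le\pi(\Gamma_u)$, there are $v\in\Gamma_u$ and $k$ with $A^k_j(v)>0$. By \eqref{eq:claim} and \eqref{eq:back}, $d_x(u,w^k)\le r+34r/\eta\le35r/\eta$. Finally, $8N^3\ln N+1\le N^6$ for $N\ge2$.
\end{IEEEproof}

In the remaining proofs we pass from a posterior to a prior mass as follows. Data processing gives $\KL(\rho\|\pi)\ge\rho(A)\ln\frac1{\pi(A)}-\ln2$ for every set $A$, and so
\begin{equation}
\rho(A)\ge\tfrac12\quad\Longrightarrow\quad\pi(A)\ge\tfrac14e^{-2\KL(\rho\|\pi)}.
\label{eq:mass}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sud}]
Take $\pi$ from Theorem \ref{thm:prior}. If $B(h,x)\le\beta$, then Markov's inequality and \eqref{eq:mass} give
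\begin{equation}
\pi\{v:T_n(\lambda(h-v))\le4\lambda\beta\}\ge1/N,\qquad N:=4e^{\lambda\beta}.
\label{eq:ball}
\end{equation}
Note that $6\ln N\le9+6\lambda\beta$.

(a) Take $\lambda:=4\beta/r^2\le1/(2b)$. Since $|h-v|\le2b$, the set in \eqref{eq:ball} equals $\{v:V_n(h-v)\le r^2\}$. Apply Theorem \ref{thm:round} with $U_s=L^2(p_s)$ and $\eta=1$.

(b) For real $t$, let $\chi(t)$ be the function $\xi\mapsto(e^{\mathrm it\xi}-1)/(\sqrt2\,\xi)$ in $L^2((0,1);\mathbb C)$, which we regard as a real Hilbert space. With $\Delta:=|t-t'|$,
\[
\|\chi(t)-\chi(t')\|^2=\Delta\int_0^\Delta\frac{1-\cos\xi}{\xi^2}\,d\xi .
\]
The integrand lies in $[\frac13,\frac12]$ on $(0,1]$, and its integral over $(0,\infty)$ is less than $2$. Hence the right hand side lies between $\frac13\min\{\Delta^2,\Delta\}$ and $2\min\{\Delta^2,\Delta\}$.

Represent each label $v_s$ by the element $\omega\mapsto\chi(\lambda v_s(\omega))$ of the vector-valued space $L^2(p_s)$. In this representation,
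\[
\tfrac13T_n(\lambda(h-v))\le d_x(h,v)^2\le2T_n(\lambda(h-v)).
\]
Apply Theorem \ref{thm:round} with $r^2=8\lambda\beta$ and $\eta=1$. At each node its output is the image of a centered function, so it defines centered labelings. The claim follows with $C=24\cdot35^2$.
\end{IEEEproof}

\section{Proofs of the Results on Covering Numbers}

\begin{IEEEproof}[Proof of Corollary \ref{cor:cover}]
Clip the labels of the fractional cover to $[0,1]$ and round them to a grid of mesh $\varepsilon$. The result is a finitely supported fractional cover at scale $2\varepsilon$ of size $\gamma$. The first claim is Theorem \ref{thm:round} with $U_s=\mathbb R$, $r=2\varepsilon\sqrt n$, and $N=\gamma$. For \eqref{eq:fat}, take $\eta=1$ and use Lemma \ref{lem:bdr} at scale $\varepsilon/70$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:reg}]
Let $y$ be a sign with mean $t\in[-\frac12,\frac12]$, and let $t'\in[-\frac12,\frac12]$. The mean of $\ln\frac{1+yt}{1+yt'}$ is a KL-divergence. By Pinsker's inequality and the $\chi^2$ bound, it lies between $\frac12(t-t')^2$ and $\frac43(t-t')^2$. The variable itself ranges over an interval of length at most $4|t-t'|$.

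For the upper bound, take a cover $W$ of radius $r$ and size $\cN(r)$, clipped to $[-\frac12,\frac12]$. Let $\hat y_i$ be the posterior mean of $y_i$ under the uniform prior on $W$. Then $\prod_i(1+y_i\hat y_i)\ge|W|^{-1}\prod_i(1+y_iw_{x_i})$ for every $w\in W$. Put
\[
X(w):=\sum_{i=1}^n\ln\frac{1+y_ig_{x_i}}{1+y_iw_{x_i}}-\tfrac{10}3\,d_x(g,w)^2 .
\]
Hoeffding's lemma, applied round by round, gives $\E[e^{X(w)}]\le1$. Hence $\E[\max_wX(w)]\le\ln|W|$. Using the member of $W$ nearest to $g$ on the realized path, we obtain
\[
\tfrac12\,\E\sum_{i=1}^n(\hat y_i-g_{x_i})^2\le\E\sum_{i=1}^n\ln\frac{1+y_ig_{x_i}}{1+y_i\hat y_i}\le2\ln|W|+\tfrac{10}3r^2 .
\]
Thus $\mathcal E(\mathcal G)\le7\kappa$.

For the lower bound, take a forecaster whose risk is at most $\beta>0$ for every $g$ and every fixed path. By averaging over its randomness and clipping, we may assume that it is deterministic with values in $[-\frac12,\frac12]$. Run it down the whole tree on simulated labels. At a node $s$ it predicts $v_s$ from the labels of the ancestors, and the label of $s$ is then drawn with mean $v_s$. The law $\pi$ of $v$ is finitely supported.

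Given $g$ and $x$, let $\rho$ be the law of $v$ when the labels along $x$ are drawn with means $g_{x_i}$ instead. Then $\E_\rho[d_x(g,v)^2]\le\beta$, and the chain rule gives $\KL(\rho\|\pi)\le\frac43\beta$. By Markov's inequality and \eqref{eq:mass},
\[
\pi\{v:d_x(g,v)^2\le2\beta\}\ge\tfrac14e^{-8\beta/3}.
\]
Theorem \ref{thm:round} with $\eta=1$ gives $\ln\cN(35\sqrt{2\beta})\le9+16\beta$, so $\kappa\le2466\beta+9$. It remains to take the infimum over $\beta$.
\end{IEEEproof}

\end{document}
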